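# Exact Average Consensus on Unknown Digraphs by a Fixed Schedule of Signed Gossip Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that have distinct labels in $\{1,\dots,N\}$, share a clock, and update one real variable each. We prove that for every $N$ there is a single list of $N^{O(1)}$ one-way gossip steps $x_i\leftarrow x_i+w(x_j-x_i)$ that computes the exact average on every static strongly connected digraph of such agents. A step whose edge is missing is skipped. The weights are rational, may lie outside $[0,1]$, and depend on neither the digraph nor the number of agents. In particular, no surplus variable, degree information or balancing is needed. As a consequence, a linear time-invariant algorithm with $N^{O(1)}$ variables per agent also averages exactly in polynomial time on all these digraphs. If the weights are confined to $[0,1]$, exponential time is necessary. The construction assumes exact arithmetic, and its polynomial has high degree.

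## I. Introduction

This paper shows that linear averaging on a directed network can be programmed before the network is known. Given labeled agents and a common clock, one table of weights yields the exact average in polynomial time, however the agents are later joined into a strongly connected digraph.

The standard consensus iteration with constant weights reaches the average only on balanced digraphs [1], and pairwise gossip [2] needs two-way links. Cai and Ishii [3] overcame both restrictions with linear algorithms that give each agent a second variable, the *surplus*, recording its state changes. A broadcast version is analyzed in [4]. These algorithms contain a gain $\epsilon$ whose admissible range depends on the whole network, and the general bound on it in [3] is exponentially small. Push-sum [5] uses a second variable and a division, and its worst-case time bounds are exponential [6]. Labeled agents can dispense with out-degrees by maintaining one additional variable per label [7], [8], but the speed is still tied to the mixing of a random walk.

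Exact averaging in finite time has also been studied. In [9], agents combine stored past states with coefficients that depend on the network. The algorithms in [10]–[12] are closest to ours, since they use one variable and time-varying weights. There the weights are designed for a known graph. Flooding is fast on unknown digraphs, and so are history-tree algorithms [13], [14], even for anonymous agents that know their out-degrees. These methods store information about the network and act on it, so they are not linear iterations with preset coefficients.

Our main result is that the plain one-way gossip update suffices. With a suitable schedule of signed weights, it achieves all of the following at once:

- one variable per agent;
- weights independent of the digraph;
- the exact average in finite time;
- a number of steps polynomial in the bound $N$ on the labels.

To our knowledge, no linear iteration with preset or locally determined coefficients was known to average in polynomial time on all strongly connected digraphs, even with labels and polynomially many variables. The main step is of independent interest: a fixed schedule can turn any one-way edge into a two-way edge without knowing a return path.

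The construction borrows several ideas. The bookkeeping is that of the surplus in [3], although we keep no variable for it. We use the isolation lemma [15], as applied to paths in [16], and a product that vanishes when isolation succeeds, as in [17]. Computing in occupied registers and then restoring them comes from [18], [19]. It is combined with interpolation in [20] and applied to graph reachability in [21]. We also use the universal traversal argument of [22]. In those register models a central processor can read any edge and address any register. The difficulty here is that nobody can inspect the digraph, and the only operation is a consensus step along an edge that may be absent.

Section II states the problems. Section III constructs two-way gossip, and Section IV uses it for exact averaging. Section V gives lower bounds, and Section VI concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$. The standard basis vectors of $\mathbb R^N$ are $e_u$, and $\mathbf 1_{\mathcal V}=\sum_{u\in\mathcal V}e_u$.

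## II. Problem Formulation

The agents form a set $\mathcal V\subseteq[N]$ of size $n\ge2$. They communicate over a static digraph $\mathcal G$ without selfloops. An edge $(j,i)$ means that $j$ can send to $i$. We put $a_{ij}=1$ if this edge exists and $a_{ij}=0$ otherwise.

Unused labels are treated as isolated nodes with dummy states, so $\mathcal G$ is a digraph on $[N]$ and the state is $x\in\mathbb R^N$. We call $\mathcal G$ *admissible* if it consists of a strongly connected digraph on some such $\mathcal V$, together with isolated nodes. The initial average is $x_a=\mathbf 1_{\mathcal V}^Tx(0)/n$.

For $i\ne j$ and rational $w$, the *step* $g_{ij}(w)$ is the update

$$x_i\leftarrow x_i+w\,a_{ij}(x_j-x_i).\tag{1}$$

States not mentioned in an update stay unchanged. To execute (1), agent $j$ broadcasts its state, and agent $i$ updates if it hears anything. The sender does not learn whether it was heard.

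A *schedule* is a finite list of steps, chosen independently of $\mathcal G$. On each digraph it acts as a matrix, which we denote by the same letter. We write $U;U'$ for "first $U$, then $U'$".

A schedule $U$ is *regular* if none of its weights is $1$. Reversing its order and replacing each weight $w$ by $w/(w-1)$ then gives a regular schedule $U^{-1}$, which undoes $U$ on every digraph.

**Definition 1.** A schedule *averages* on $\mathcal G$ if, for every initial state, it ends with $x_u=x_a$ for all $u\in\mathcal V$.

*Problem 1.* Given $i\ne j$ and weights $\alpha,\beta$, find a short schedule that acts on every admissible digraph as the simultaneous update

$$x_i\leftarrow x_i+\alpha\,a_{ij}(x_j-x_i),\qquad x_j\leftarrow x_j+\beta\,a_{ij}(x_i-x_j).\tag{2}$$

Both parts of (2) involve the same indicator $a_{ij}$. The second part therefore sends information against the direction of the edge.

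*Problem 2.* Find a short schedule that averages on every admissible digraph.

## III. Two-Way Gossip over One-Way Edges

### A. Algorithm Description

Suppose that $(j,i)$ is an edge and that $i$ wants to pass an amount $r$ back to $j$. If it sends $r$ into the network, then $j$ receives $br$, for a gain $b$ that depends on the unknown digraph. Through the edge $(j,i)$, agent $i$ can learn what arrived and retain the surplus $(1-b)r$.

After attempts with gains $b_1,\dots,b_L$, the fraction delivered is

$$\sum_{s=1}^L b_s\prod_{h<s}(1-b_h)=1-\prod_{s=1}^L(1-b_s).\tag{3}$$

Delivery is exact as soon as one gain equals $1$, whatever the others are. We will find polynomially many attempts among which this always happens.

The agents have no spare variables in which to hold the surplus. They must work in their states and restore them afterward, as in the next example.

**Example 1.** Let $a_{ij}=1$ and $m\notin\{i,j\}$. Consider

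$$g_{ij}(-1);\ g_{mi}(\tfrac12);\ g_{ij}(\tfrac12);\ g_{mi}(-1).$$

The first step changes $x_i$ to $2x_i-x_j$, and the third restores it. If $a_{mi}=1$, agent $m$ moves first to $(x_m+2x_i-x_j)/2$ and then to $x_m+x_i-x_j$. The net effect is $x_m\leftarrow x_m+a_{mi}(x_i-x_j)$.

### B. Emulation Result

**Theorem 1.** Let $i\ne j$, and let $\alpha,\beta$ be rational with $\alpha+\beta\neq0$. There is a schedule of length $O(N^{34})$ that acts as (2) on every admissible digraph. It is regular if $\alpha+\beta\ne1$.

The choice $\alpha=\beta=\frac12$ gives the pairwise averaging of [2]. The choice $\alpha=0$ reverses the edge, and $\alpha=\beta=1$ swaps the two states.

### C. Proof of Theorem 1

Fix $i,j$ and a class $\mathcal C$ of digraphs on $[N]$ that contain the edge $(j,i)$. An operation, which may depend on $\mathcal G$, is *realized* if one regular schedule performs it on every $\mathcal G\in\mathcal C$. Its *cost* is the length of that schedule. Lemmas 1 and 2 hold for any $\mathcal C$. In the rest of this section, $\mathcal C$ consists of all digraphs containing $(j,i)$.

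Put $d=e_i-e_j$ and $\mathcal R=[N]\setminus\{i,j\}$. For a vector $v=v(\mathcal G)$ with $v_i=v_j$, a scalar $\varphi=\varphi(\mathcal G)$, and $m\in\mathcal R$, define

$$C(v)=I+vd^T,\qquad P_m(\varphi)=C(\varphi e_m),\qquad S(\varphi)=C\big(\varphi(e_i+e_j)\big).$$

These operations preserve $d^Tx=x_i-x_j$, and $C(v)C(v')=C(v+v')$. Our goal is a schedule that acts as $S(1)$ whenever $j$ is reachable from $i$.

A *channel* from $m$ to $l$ with indicator $\chi(\mathcal G)\in\{0,1\}$ is a family of realizations of

$$x_l\leftarrow x_l+w\chi(x_m-x_l),$$

one for each rational $w\ne1$. The steps $g_{lm}(w)$ form a channel with indicator $a_{lm}$.

**Lemma 1.** Let $U$ be realized, with $Ue_l=e_l$ and $e_l^TU=e_l^T$. Given a channel from $m$ to $l$ with indicator $\chi$, and a rational $c$, the update

$$x_l\leftarrow x_l+c\chi\big((Ux)_m-x_m\big)$$

is realized by $U$, $U^{-1}$ and two uses of the channel.

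*Proof.* For $c\ne-1$, put $w=c/(1+c)$. Execute $U$, the channel with weight $w$, then $U^{-1}$, and then the inverse of that channel operation. If $\chi=0$, the result is the identity.

If $\chi=1$, the first three operations change $x_l$ to $(1-w)x_l+w(Ux)_m$ and restore all other states. The last operation subtracts $wx_m$ and divides by $1-w$, which gives the stated update. For $c=-1$, invert the schedule for $c=1$. ∎

**Lemma 2.** The following rules hold.

1. If $C(v^1),\dots,C(v^K)$ are realized and $c_1,\dots,c_K$ are rational constants, then $C(\sum_h c_hv^h)$ is realized. Its cost is at most the sum of their costs plus $2K$.
2. If $C(v)$ and $U$ are realized and $d^TU=d^T$, then $U^{-1};C(v);U$ realizes $C(Uv)$.
3. If $P_m(\varphi)$ is realized and $l\in\mathcal R\setminus\{m\}$, then $P_l(a_{lm}\varphi)$ is realized at twice the cost plus two.
4. Let $\{u,u'\}=\{i,j\}$ and $l\in\mathcal R$. Suppose there are channels from $l$ to $u$ with indicator $\chi$, and from $u$ to $u'$ with indicator $1$. Then $O(1)$ channel uses realize each of
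   - $Q(c)$, which adds $c\chi(x_l-x_u)$ to $x_{u'}$;
   - $H(w)$, for $w\ne1$, which adds $w\chi(x_l-x_u)$ to both $x_u$ and $x_{u'}$.

   Moreover, if $C(v)$ is realized, so is $S(\chi(v_l-v_u))$, at twice the cost plus $O(1)$ channel uses.

*Proof.* For $c\ne0$, the step $g_{ij}(1-c)$ multiplies $d^Tx$ by $c$ and fixes every $v$ with $v_i=v_j$. Hence $g_{ij}(1-c);C(v);g_{ij}(1-c)^{-1}$ acts as $C(cv)$. Concatenation proves rule 1.

Rule 2 follows from $U(I+vd^T)U^{-1}=I+Uvd^T$. Rule 3 is Lemma 1 with $U=P_m(\varphi)$.

For rule 4, take $U$ to be the channel from $l$ to $u$ with weight $\frac12$. Lemma 1, applied to the channel from $u$ to $u'$, then gives $Q(c)$. Following $Q(w)$ by the channel from $l$ to $u$ with weight $w$ gives $H(w)$.

Now execute $C(v);H(\frac12);C(v)^{-1};H(-1)$. All four operations preserve $\delta=d^Tx$, and the states in $\mathcal R$ are restored. If $\chi=0$, the result is the identity. If $\chi=1$, the state of $u$ after the third operation is

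$$\tfrac12\big(x_u+x_l+(v_l-v_u)\delta\big).$$

The fourth changes it to $x_u+(v_l-v_u)\delta$. Since $\delta$ is preserved, $x_{u'}$ changes by the same amount. ∎

We will repeatedly use *interpolation*: each coefficient of a polynomial $f(t)$ of degree at most $K$ is a fixed rational linear combination of $f(2),\dots,f(K+2)$. We also need the isolation lemma.

**Lemma 3** ([15]). Let $\mathcal F$ be a nonempty family of subsets of a set with at most $K$ elements. Give the elements independent uniform values in $\{1,\dots,2K\}$. With probability at least $\frac12$, exactly one member of $\mathcal F$ has the least total value.

**Lemma 4.** For each $m\in\mathcal R$ there is a family $\Phi_m$ of at most $4N^6$ functions of $\mathcal G$ with two properties:

1. For every $\varphi\in\Phi_m$, the operation $P_m(\varphi)$ is realized at cost $O(N^{10})$.
2. If $\mathcal G$ has a path from $i$ to $m$ avoiding $j$, then $\varphi(\mathcal G)=1$ for some $\varphi\in\Phi_m$.

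*Proof.* Let $\mathcal B=[N]\setminus\{j,m\}$. List the ordered pairs $(p,q)$ of distinct nodes of $\mathcal B$ with $q\ne i$. Repeat this list $N$ times to obtain $(p_1,q_1),\dots,(p_M,q_M)$.

Introduce indeterminates $z_1,\dots,z_M$ and $y_u$ for $u\in\mathcal B$. There are at most $N^3$ of them. Define

$$U=g_{q_1p_1}(z_1);\dots;g_{q_Mp_M}(z_M),\qquad F_{\mathcal G}=\sum_{u\in\mathcal B}y_u\,a_{mu}\,U_{ui}.$$

The matrix of the $k$th step is $I+z_ka_{q_kp_k}e_{q_k}(e_{p_k}-e_{q_k})^T$. Expanding the product shows that $F_{\mathcal G}$ is multilinear. Each coefficient is a single product of edge indicators and inner products lying in $\{0,\pm1\}$. Hence every coefficient is $0$ or $\pm1$.

Suppose there is a simple path from $i$ to $m$ avoiding $j$, with last edge $(u,m)$. Take $y_u$ for that edge. For each earlier edge, say the $h$th, take its indeterminate in the $h$th copy of the list. The resulting monomial has coefficient $1$ and degree at most $N$.

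Replace each indeterminate by a power $t^c$, with independent uniform exponents $c\in\{1,\dots,2N^3\}$. This gives a polynomial $f_{\mathcal G}(t)$ of degree at most $2N^6$. If the path exists, apply Lemma 3 to the monomials of $F_{\mathcal G}$. With probability at least $\frac12$, the lowest term of $f_{\mathcal G}$ is $\pm t^s$ with $1\le s\le2N^4$.

Make $N^2$ independent substitutions. There are $2^{N^2-N}$ digraphs on $[N]$, so with probability at least $1-2^{-N}$ every digraph with such a path has a successful substitution. Fix substitutions with this property. Let $\Phi_m$ consist of the coefficients of $t,\dots,t^{2N^4}$ under each substitution, and their negatives. Property 2 follows.

For property 1, fix a substitution and an integer $t\ge2$. Then $U$ is regular, changes neither $x_i$ nor $x_j$, and does not involve $m$. Since $g_{ij}(-1)=I+e_id^T$, the schedule $U^{-1};g_{ij}(-1);U$ acts as

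$$I+(Ue_i)d^T.$$

This operation neither reads nor changes $x_m$. By Lemma 1, $P_m(a_{mu}U_{ui})$ is realized at cost $O(N^3)$ for each $u\in\mathcal B$. Rule 1 of Lemma 2 gives $P_m(f_{\mathcal G}(t))$ at cost $O(N^4)$. Interpolation and the same rule give $P_m(\varphi)$ for each $\varphi\in\Phi_m$ at cost $O(N^{10})$. ∎

The next lemma forms the products in (3).

**Lemma 5.** Suppose $P_m(\varphi)$ and $S(b_1),\dots,S(b_L)$ are realized, each at cost at most $\kappa\ge1$. Let $l_1,\dots,l_L\in\mathcal R\setminus\{m\}$, with repetitions allowed. Then

$$P_m\Big(\varphi\prod_{s=1}^L(1-a_{jl_s}b_s)\Big)$$

is realized at cost $O((L+1)^2\kappa)$.

*Proof.* Let $Q_s,H_s$ be the operations of rule 4 for $u=j$, $l=l_s$ and $\chi=a_{jl_s}$. Let $U(t)$ consist of the rounds

$$H_s(1-t);\ S(b_s);\ Q_s(1),\qquad s=1,\dots,L.$$

It is realized for $t\ne0$, and its matrix is a polynomial in $t$ of degree at most $L$. It neither reads nor changes $x_m$.

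Write $\delta=x_i-x_j$ and $\eta=x_j-x_{l_s}$ at the start of round $s$. If $a_{jl_s}=0$, the round preserves $\delta$. Otherwise its first two operations preserve $\delta$ and change $\eta$ to $t\eta+b_s\delta$. Its third then changes $\delta$ to $(1-b_s)\delta-t\eta$. Consequently

$$d^TU(0)=\prod_{s=1}^L(1-a_{jl_s}b_s)\,d^T.$$

For $t\ne0$ and rational $c$, the schedule $U(t);P_m(c\varphi);U(t)^{-1}$ adds $c\varphi\,d^TU(t)x$ to $x_m$ and changes nothing else. This increment does not depend on $x_m$, so such increments add under concatenation. By interpolation, $L+1$ of them sum to $\varphi\,d^TU(0)x$. ∎

*Proof of Theorem 1.* Form a list $b_1,\dots,b_L$, with $L=O(N^8)$, in this order:

- first the *short gains* $a_{jm}a_{mi}$, for $m\in\mathcal R$;
- then the *long gains* $a_{jl}a_{lm}\varphi$, for distinct $l,m\in\mathcal R$ and $\varphi\in\Phi_m$.

Rule 4 of Lemma 2 turns a realization of $P_l(\psi)$ into one of $S(a_{jl}\psi)$. With Example 1, Lemma 4 and rule 3, this realizes every $S(b_s)$ at cost $O(N^{10})$.

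We next realize $S(\psi_s)$, where $\psi_s=b_s\prod_{h<s}(1-b_h)$.

If $b_s=a_{jm}a_{mi}$ is short, each earlier gain has the form $b_h=a_{jl_h}a_{l_hi}$ with $l_h\ne m$. In particular $a_{jl_h}b_h=b_h$. Apply Lemma 5 with these $l_h$ and $\varphi=a_{mi}$, and then apply rule 4.

If $b_s=a_{jl}a_{lm}\varphi$ is long, apply Lemma 5 with $l_h=l$ for all $h<s$, and then rules 3 and 4. The resulting coefficient is

$$a_{jl}a_{lm}\varphi\prod_{h<s}(1-a_{jl}b_h)=\psi_s,$$

because $a_{jl}\in\{0,1\}$.

Each $S(\psi_s)$ costs $O(N^{26})$. By (3), their concatenation realizes $S(\psi)$ at cost $O(N^{34})$, where $\psi=1-\prod_s(1-b_s)$.

It remains to account for a direct edge from $i$ to $j$. The step $g_{ji}(2)$ is its own inverse, fixes $e_i+e_j$, and multiplies $d^Tx$ by $1-2a_{ji}$. Hence $g_{ji}(2);S(\psi);g_{ji}(2)$ realizes $S((1-2a_{ji})\psi)$.

Also, $g_{ji}(2);g_{ij}(2)$ acts as $S(2)$ when $a_{ji}=1$, and is its own inverse otherwise. Executing it twice realizes $S(4a_{ji})$. By rule 1, we can therefore realize $S(c\rho)$ for any rational $c$, where

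$$\rho=a_{ji}+(1-a_{ji})\psi=1-(1-a_{ji})\prod_{s=1}^L(1-b_s).$$

Suppose $j$ is reachable from $i$, and take a shortest path. If its length is one, then $a_{ji}=1$. If its length is two, some short gain is $1$. Otherwise it ends in $m\to l\to j$ with distinct $m,l\in\mathcal R$, and Lemma 4 shows that some long gain is $1$. In all cases $\rho=1$.

Finally, put $w=\alpha+\beta$ and $c=\beta/w$, and let $X$ realize $S(c\rho)$. Consider

$$X;\ g_{ij}(w);\ X^{-1}.$$

If $a_{ij}=0$, this is the identity, whatever $X$ does on that digraph. If $a_{ij}=1$ and $\mathcal G$ is admissible, then $X$ acts as $S(c)$. With $\delta=x_i-x_j$, it adds $c\delta$ to both states. The middle step subtracts $w\delta$ from $x_i$, and $X^{-1}$ subtracts $c(1-w)\delta$ from both. Thus $x_j$ increases by $\beta\delta$ and $x_i$ decreases by $\alpha\delta$, as in (2). The schedule is regular if $w\ne1$. ∎

## IV. Averaging on Unknown Digraphs

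### A. Algorithm Description

We reach consensus by swapping and copying states. Swaps preserve the state sum. A copy does not, so we redistribute the amount it would lose.

By a *swap* for the ordered pair $(p,q)$ we mean the exchange of $x_p$ and $x_q$ if $a_{pq}=1$, and no change otherwise. Theorem 1 provides a regular schedule for it on admissible digraphs. The following lemma is a version of the argument in [22].

**Lemma 6.** There is a list of $4N^6$ ordered pairs with the following property. On every digraph on $[N]$, a token that starts anywhere and is moved by the corresponding swaps visits every node of its weakly connected component.

*Proof.* Choose the pairs independently and uniformly. On its component the token follows a symmetric irreducible Markov chain, whose transition probabilities between adjacent nodes are at least $N^{-2}$.

The stationary distribution is uniform, so mean return times are at most $N$. Conditioning a return on its first move shows that the mean hitting time between adjacent nodes is at most $N^3$. Between any two nodes of the component it is therefore at most $N^4$.

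By Markov's inequality, each block of $2N^4$ swaps reaches a given target with probability at least $\frac12$. All $2N^2$ blocks miss it with probability at most $2^{-2N^2}$. A union bound over digraphs, starting nodes and targets gives failure probability at most $2^{-N}$. ∎

For $\mathcal K\subseteq[N]$ of size one or two, define the *spreading schedule* $Z_{\mathcal K}(t)$ as follows. Take the swaps of Lemma 6 and omit those involving $\mathcal K$. At the beginning, and after each swap, insert the *copy steps*

$$g_{lu}(1-t),\qquad u\in\mathcal K,\ l\notin\mathcal K.$$

There are $O(N^6)$ swaps and $O(N^7)$ copy steps, so the total length is $O(N^{40})$.

**Lemma 7.** If $\mathcal G$ is admissible and $\mathcal K\subseteq\mathcal V$, then after $Z_{\mathcal K}(0)$ every agent holds the initial state of some agent in $\mathcal K$.

*Proof.* Swaps and copy steps leave the states in $\mathcal K$ unchanged. By strong connectivity, each weak component of the digraph induced on $\mathcal V\setminus\mathcal K$ contains an out-neighbor of $\mathcal K$.

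Apply Lemma 6 to $\mathcal G$ with the edges at $\mathcal K$ deleted. Every value in $\mathcal V\setminus\mathcal K$ is carried to such an out-neighbor, where a value from $\mathcal K$ overwrites it. ∎

The next proposition, proved in Section IV-C, supplies the redistribution.

**Proposition 1.** For $i\ne j$ and rational $\epsilon$, there is a regular schedule $Y_{ij}(\epsilon)$ of length $O(N^{54})$ that acts on every admissible digraph containing $(j,i)$ as

$$x\leftarrow x+(x_i-x_j)v,\qquad v=\epsilon\mathbf 1_{\mathcal V}+\frac{1-\epsilon n}{2}(e_i+e_j).\tag{4}$$

The schedule depends on neither $\mathcal V$ nor $n$, although its action does. Define the *compensated copy* as

$$Y_{ij}(\epsilon);\ g_{ij}(1);\ Y_{ij}(\epsilon)^{-1}.\tag{5}$$

**Averaging schedule.** For each $\nu=2,\dots,N$ and each $r\in[N]$, execute $Z_{\{r\}}(0)$ with every copy step replaced by its compensated copy with $\epsilon=1/\nu$.

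### B. Convergence Result

**Theorem 2.** For every $N\ge2$ there is a schedule of $T=N^{O(1)}$ steps (1), with rational weights of $N^{O(1)}$ bits, that averages on every strongly connected digraph whose nodes are a subset of $[N]$.

The algorithms of [3] have coefficients that do not change with time. Theorem 2 also yields such an algorithm, if memory is allowed.

**Corollary 1.** There is a linear time-invariant algorithm with $T+1$ variables per agent that outputs the exact average from time $T$ onward on every admissible digraph. The coefficients of an agent depend only on $N$, its own label and the labels of its in-neighbors.

*Proof.* Let $W_1,\dots,W_T$ be the matrices of the steps in Theorem 2. Agent $u$ holds the $u$th entries of vectors $\xi^0,\dots,\xi^T$, updated by

$$\xi^0(k+1)=\xi^0(k),\qquad \xi^h(k+1)=W_h\,\xi^{h-1}(k)\quad(1\le h\le T),$$

with $\xi^0(0)=x(0)$. For $k\ge T$ we have $\xi^T(k)=W_T\cdots W_1x(0)$, whose entries in $\mathcal V$ equal $x_a$. ∎

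**Remark 1.** The initial values of $\xi^1,\dots,\xi^T$ are irrelevant. If $\xi^0(k)$ is replaced by an arbitrary input signal, the output at time $k$ is the exact average of the input at time $k-T$. This requires only that the digraph was constant and admissible during those $T$ steps.

**Remark 2.** Unlabeled agents that know a bound $\bar n\ge n$ can draw labels uniformly from $[N]$, with $N=\lceil\bar n^2/\gamma\rceil$. The labels are distinct, and the results apply, with probability at least $1-\gamma$. Deterministic anonymous agents that broadcast without knowing their out-degrees cannot compute the average in general [23].

**Remark 3.** The proof gives $T=O(N^{63})$, which we have not optimized. Our only bound on the weights, and on the transient amplification of the states, is $2^{N^{O(1)}}$. The theorem establishes what linear gossip can do in principle, and the schedule is not practical as it stands. Besides its state, each agent needs the clock and its part of the read-only table of steps.

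### C. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Use the terminology of Section III-C, with $\mathcal C$ now the class of admissible digraphs containing $(j,i)$. The proof of Theorem 1 realizes $S(1)$. Theorem 1 also gives a channel from $l$ to $u$ with indicator $a_{lu}$, for any $l\ne u$. In particular, there are channels with indicator $1$ in both directions between $i$ and $j$. Each of these operations costs $O(N^{34})$.

Let $U(t)$ be any initial segment of $Z_{\{i,j\}}(t)$ consisting of whole swaps and copy steps. It is regular for $t\ne0$ and leaves $x_i,x_j$ unchanged. Its matrix is a polynomial in $t$ of degree $O(N^7)$.

Rule 2 of Lemma 2 realizes $C(U(t)(e_i+e_j))$ for $t\ne0$. Interpolation and rule 1 then realize

$$C(y),\qquad y=U(0)(e_i+e_j),$$

at cost $O(N^{47})$.

As the segment grows, $y$ runs through zero-one vectors with $y_i=y_j=1$. It starts at $e_i+e_j$ and, by Lemma 7, ends at $\mathbf 1_{\mathcal V}$. In particular, $C(\mathbf 1_{\mathcal V})$ is realized.

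A swap preserves the number of ones in $y$. A copy step $g_{lu}(1)$ increases that number by $a_{lu}(1-y_l)$, where $y$ is the vector just before the step. These increments therefore sum to $n-2$.

For each copy step, apply rule 4 to $C(y)$ and the channel from $l$ to $u$ with indicator $a_{lu}$. Inverting the result realizes $S(a_{lu}(1-y_l))$. Concatenating over all $O(N^7)$ copy steps realizes $S(n-2)$ at cost $O(N^{54})$.

The vector $v$ in (4) is a combination of $\mathbf 1_{\mathcal V}$, $e_i+e_j$ and $(n-2)(e_i+e_j)$ with coefficients depending only on $\epsilon$. Rule 1 completes the proof. ∎

*Proof of Theorem 2.* Fix an admissible digraph. If $a_{ij}=0$, the compensated copy (5) is the identity.

If $a_{ij}=1$, put $\delta=x_i-x_j$. The first part of (5) adds $\delta v$ and preserves $\delta$. The copy subtracts $\delta$ from $x_i$ and makes $x_i=x_j$, so the last part has no net effect. Thus (5) acts as

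$$x\leftarrow x-\delta e_i+\delta v.$$

Since $\mathbf 1_{\mathcal V}^Tv=1$ for every $\epsilon$, the state sum is preserved. Swaps also preserve it. Hence the sum has its initial value after each pass $(\nu,r)$ of the averaging schedule.

Consider a pass with $\nu=n$ and $r\in\mathcal V$. Here $v=\mathbf 1_{\mathcal V}/n$, so a compensated copy differs from a plain copy only by a multiple of $\mathbf 1_{\mathcal V}$. Every step (1) fixes $\mathbf 1_{\mathcal V}$. By induction, the outcome of this pass differs from that of $Z_{\{r\}}(0)$ by a multiple of $\mathbf 1_{\mathcal V}$.

By Lemma 7, all agents then agree. Their sum is unchanged, so their common state is $x_a$. No later step alters it.

The schedule contains $O(N^9)$ compensated copies and $O(N^8)$ further swaps, so its length is $O(N^{63})$. Each weight results from a bounded number of arithmetic operations on polynomially bounded integers, interpolation coefficients, and powers $t^c$ with $t,c\le N^{O(1)}$. All of these have $N^{O(1)}$ bits. ∎

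**Remark 4.** Random choices occur only in Lemmas 4 and 6. One choice in Lemma 4 serves all triples $(i,j,m)$ after relabeling. The schedule can therefore be generated offline in randomized polynomial time. With probability at least $1-2^{1-N}$, it is correct for all admissible digraphs simultaneously.

## V. Lower Bounds

### A. Convex Weights

Weights outside $[0,1]$ are essential to Theorem 2, even if only a rough average is wanted.

**Proposition 2.** Let $N=6L$. Suppose that at each time every agent takes a convex combination of its own state and those of its in-neighbors. The coefficients may depend on the time, its label and the labels of its in-neighbors. For every $k<2^{L-2}$, there are a strongly connected digraph on $[N]$ and an initial state in $\{0,1\}^N$ such that $|x_u(k)-x_a|>\frac14$ for some $u$.

*Proof.* Arrange the nodes in levels $\{u_h,p_h,q_h\}$, for $h=1,\dots,2L$, and put $u_{2L+1}=u_1$. Include edges from $p_h$ and $q_h$ to $u_h$.

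At each level, an independent fair coin selects one of $p_h,q_h$ to receive an edge from $u_{h+1}$. The other receives an edge from $u_1$ if $h\le L$, and from $u_{L+1}$ otherwise. Every resulting digraph is strongly connected. Give the first $L$ levels state $0$ and the others state $1$, so that $x_a=\frac12$.

Read backward in time, the coefficients define a random walk from nodes to their in-neighbors. The value $x_{u_1}(k)$ is the probability that the walk started at $u_1$ at time $k$ is in the last $L$ levels at time $0$. To get there, it must at some time leave $u_1$ and pick the selected node at $L$ consecutive levels.

On such a run, the choice at $u_h$ is independent of the coin at level $h$. For each of the $k$ possible starting times, the run therefore has probability at most $2^{-L}$, averaged over the coins. The mean of $x_{u_1}(k)$ is thus at most $k2^{-L}<\frac14$, and some digraph has $x_{u_1}(k)<\frac14$. ∎

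### B. Arbitrary Weights

With arbitrary weights, quadratic time is still necessary, and so is a bound on the labels.

**Proposition 3.**

1. Consider a linear algorithm with simultaneous updates and any number of variables. Suppose its update matrices are affine functions of the $a_{ij}$, and its local initialization and output maps are independent of $\mathcal G$. If it outputs the exact average at time $T$ on all strongly connected digraphs on $[N]$, then $T\ge\lfloor N^2/4\rfloor$.
2. No infinite list of steps (1) reaches the exact average in finite time on all finite strongly connected digraphs labeled by positive integers.

*Proof.* For the first claim, split $[N]$ into parts $\mathcal A,\mathcal B$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Leave the edges from $\mathcal A$ to $\mathcal B$ variable, and include all other edges.

Fix an input in $\mathcal A$ and an output in $\mathcal B$. The coefficient of that input in that output is a polynomial of degree at most $T$ in the variable edge indicators. It is $0$ if they all vanish and $1/N$ otherwise. The unique multilinear polynomial with these values is $\frac1N\big(1-\prod(1-a_{ij})\big)$, which has degree $\lfloor N^2/4\rfloor$. Reducing a polynomial to multilinear form does not raise its degree, so the claim follows.

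For the second claim, the list must contain a weight $1$, since otherwise all its initial segments are invertible. Let $g_{ij}(1)$ be the first such step. Choose a label $l$ not used up to that step, and take the cycle $j\to i\to l\to j$. Up to that step, only the edge $(j,i)$ is used. The value $x_i(0)$ is therefore erased before any other agent reads it. ∎

## VI. Conclusions

For labeled agents with a common clock and a known bound on the labels, a fixed schedule of signed one-way gossip steps computes the exact average in polynomial time on every static strongly connected digraph. It needs neither an additional variable nor any information about the edges. Polynomial memory removes the time dependence of the coefficients, whereas convex weights force exponential time.

Several questions remain. The optimal length lies between quadratic and the large polynomial obtained here. We do not know whether polynomial length is compatible with polynomially bounded transients, which would matter under noise. It would also be useful to generate the schedule deterministically in polynomial time.

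## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, 2012. arXiv:1203.2563.

[4] S. Wu and M. G. Rabbat, "Broadcast gossip algorithms for consensus on strongly connected digraphs," arXiv:1208.4895.

[5] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[6] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," arXiv:1709.08765.

[7] R. Xin, C. Xi, and U. A. Khan, "FROST: Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169.

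[8] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[9] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[10] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324.

[11] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," arXiv:1302.6668.

[12] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," arXiv:1206.0992.

[13] G. Viglietta, "History trees and their applications," arXiv:2404.02673.

[14] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761.

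[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[16] A. Gál and A. Wigderson, "Boolean complexity classes vs. their arithmetic analogs," *Random Struct. Algorithms*, vol. 9, 1996.

[17] E. Allender, K. Reinhardt, and S. Zhou, "Isolation, matching, and counting: Uniform and nonuniform upper bounds," *J. Comput. Syst. Sci.*, vol. 59, 1999.

[18] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

[19] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. STOC*, 2014.

[20] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," in *Proc. STOC*, 2024.

[21] J. Cook and E. Pyne, "Efficient catalytic graph algorithms," preprint, 2025.

[22] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, and C. Rackoff, "Random walks, universal traversal sequences, and the complexity of maze problems," in *Proc. FOCS*, 1979.

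[23] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.
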